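# Finite-Time Stationarity Bounds for On-line Variational Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line Variational Bayes (VB) fits an exponential family model with hidden variables by discounted averaging of sufficient statistics. Its original convergence theorem is asymptotic. Later finite-time results for related algorithms rely on convexity, or on smoothness and Lipschitz constants that can grow with the nominal data size $T$.

For regular models and independent data, we bound the number of data needed to bring an average Kullback–Leibler fixed-point gap below $\varepsilon$. Up to a logarithm, the bound is $O(\kappa\Delta/\varepsilon+\kappa^3K\Delta\sigma^2/\varepsilon^3)$. Here $K$ is the number of sufficient statistics, $\Delta$ is the initial free energy deficit, $\sigma$ bounds the fluctuation of the log-likelihood around a level set, and $\kappa\ge1$ is a localization factor. The algorithm uses a warm start and a constant learning rate, without projection. For small $\varepsilon$ and large $T$, a curved, misspecified model with $\kappa=1$ shows that order $K\Delta\sigma^2/\varepsilon^3$ is necessary for every one-pass method that averages E-step statistics.

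We also treat Gaussian mixtures with unknown full covariances. Assume a proper conjugate prior, bounded data not concentrated near a hyperplane, and an initial free energy per datum of at least $-O(\log T)$. The rate then improves to $\mathrm{polylog}(T)/\sqrt n$ for $C\log^2T\le n\le T$ data.

## 1 Introduction

VB alternates between a distribution over the hidden variables and a distribution over the model parameters. Sato (2000) derived an on-line version for Exponential Family models with Hidden variables (EFH models). He showed that it is a natural gradient stochastic approximation for the expected free energy when the learning rates satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. He also observed that it can settle within one epoch, which an asymptotic theorem cannot explain. The algorithm later became the basis of stochastic variational inference (Hoffman et al. 2013).

Several lines of work have refined this picture. Cappé & Moulines (2009) analysed on-line EM with stable iterates. Karimi et al. (2019) obtained the rate $O(\log n/\sqrt n)$ under smoothness conditions, and verified them for Gaussian mixtures with known variance. Rates for stochastic natural gradient inference are known for conjugate targets (Wu & Gardner 2024), for projected mean-field Gaussians (Sun et al. 2025), and under relative strong convexity (Guilmeau et al. 2026).

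On-line VB is also a stochastic majorization-minimization method (Mairal 2013) and a stochastic difference-of-convex method (Le Thi et al. 2022). The rates in these frameworks use Lipschitz gradients (Lyu 2022; Chayti & Jaggi 2025) or moment bounds on subgradients (Hu et al. 2024). Such constants are not uniform in $T$ for a Gaussian mixture, where a unit can have precision of order $T$. Kunstner et al. (2021) removed smoothness from the analysis of *batch* EM by measuring stationarity in Kullback–Leibler (KL) divergence.

In this paper we give a KL analysis of the on-line algorithm.

- **Theorem 1** is a finite-time bound for regular EFH models whose log-likelihood has a square-integrable envelope around a level set. It contains no smoothness or curvature constant, and the Lipschitz constant enters only through a logarithm. That the iterates stay in the level set is part of the conclusion.
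- **Theorem 2** shows that, for $\kappa=1$, small $\varepsilon$ and large $T$, the bound is optimal up to a logarithm among one-pass averaging methods. Adaptive learning rates and mini-batches cannot improve it.
- **Theorem 3** treats Gaussian mixtures with unknown covariances, under the conditions on the prior, the start and hyperplanes given in the abstract. The number of data needed for a fixed accuracy is polylogarithmic in $T$. The exponent of $1/\varepsilon$ is at most three for data with four moments, and at most two for bounded data within one epoch.

To our knowledge these results are new. They concern stationarity, not global maximization.

Two ideas are borrowed. Comparing an averaged surrogate with a weighted empirical objective comes from Mairal (2013). Making progress depend on rare samples comes from the lower bounds of Arjevani et al. (2023). Their constructions need growing dimension, whereas ours works for $K=4$.

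## 2 Variational Bayes Method

### 2.1 Exponential family model with hidden variables

We write the model as
$$P(x,z|\varphi)=\exp[r(x,z)\cdot\theta(\varphi)+r_0(x,z)],\qquad \theta(\varphi)\in\mathbb R^K,$$
with the normalization term included as a coordinate of $\theta$. Curved families are allowed, as in Sato (2000). The prior $P_0$ is a probability measure. The data are independent with law $\rho$, which need not belong to the model. Define
$$\psi_x(v)=\log\int e^{r(x,z)\cdot v+r_0(x,z)}d\mu(z),\qquad P_v(z|x)=e^{r\cdot v+r_0-\psi_x(v)},\qquad G(v)=E_\rho\psi_x(v).$$

Let $\mathcal S$ be the closed convex hull of the values $r(x,z)$ with $x\in\operatorname{supp}\rho$. A statistic $s\in\mathcal S$ determines the parameter posterior
$$q_s(d\varphi)=e^{T[s\cdot\theta(\varphi)-A(s)]}P_0(d\varphi),\qquad A(s)=\frac1T\log\int e^{Ts\cdot\theta}dP_0 .$$
Its ensemble average is $\bar\theta(s)=\nabla A(s)$.

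We assume throughout that the model is **regular**, meaning:

- $A$ is finite on an open set containing $\mathcal S$;
- $\Theta=\{v:E_\rho|\psi_x(v)|<\infty\}$ is open and contains $\bar\theta(\mathcal S)$.

Then $G$ is a closed convex function, infinite off $\Theta$. On $\Theta$ it is differentiable, with $\nabla G=E_\rho\nabla\psi_x\in\mathcal S$.

### 2.2 Free energy

The expected free energy per datum is
$$\mathcal F(q,Q)=E_\rho E_{Q(z|x)}E_q\log\frac{P(x,z|\varphi)}{Q(z|x)}-\frac1T\mathrm{KL}(q\|P_0).$$
This is Sato's Eq. (3.2) divided by $T$.

Let $B\ge0$ be the convex conjugate of $A$. The Donsker–Varadhan inequality, $\mathrm{KL}(q\|p)\ge E_qf-\log E_pe^f$, gives $B(E_q\theta)\le \mathrm{KL}(q\|P_0)/T$, with equality for $q=q_s$. Maximizing $\mathcal F(q_s,Q)$ over $Q$ therefore yields
$$F(s)=G(\bar\theta(s))-B(\bar\theta(s)).$$

### 2.3 Distance from a fixed point

For a kernel $Q$ under which $r$ is integrable, put $s(Q)=E_\rho E_Q\,r$. With $\theta=\bar\theta(s)$, define
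$$\Gamma(s)=\inf_Q\Big\{E_\rho \mathrm{KL}\big(Q(\cdot|x)\|P_\theta(\cdot|x)\big)+\frac1T\mathrm{KL}(q_s\|q_{s(Q)})\Big\}.\tag{2.1}$$
The two terms are the gains in $\mathcal F$ from an exact E-step and from an exact M-step, each started at $(q_s,Q)$. A small $\Gamma(s)$ thus means that $q_s$ belongs to an approximate coordinatewise maximum of $\mathcal F$. This is a KL form of $\varepsilon$-criticality in difference-of-convex programming.

Taking $Q=P_\theta$ gives
$$\Gamma(s)\le D(s):=\frac1T\mathrm{KL}(q_s\|q_{s^+}),\qquad s^+=\nabla G(\theta).$$
The quantity $D$ is the size of one exact batch step, the analogue of the criterion of Kunstner et al. (2021).

We use two concave functions, both zero at $u=0$:
$$H_s(u)=G(\theta)-G(\theta-u)-B(\theta+u)+B(\theta),\qquad \Phi_{s,s'}(u)=s'\cdot u-B(\theta+u)+B(\theta).$$
The following form of Fenchel duality is proved in Appendix A.

**Lemma 1.** *Let $\mathcal U\ni0$ be closed and convex. Then $H_s$ attains its maximum over $\mathcal U$ at some $u^*$. With $v=\theta-u^*$ and $s'=\nabla G(v)$,*
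$$H_s(u^*)=E_\rho\mathrm{KL}(P_v\|P_\theta)+\max_{u\in\mathcal U}\Phi_{s,s'}(u).\tag{2.2}$$
*If $\mathcal U=\mathbb R^K$, then $H_s(u^*)=\Gamma(s)$, $\theta+u^*=\bar\theta(s')$, and $Q=P_v$ attains (2.1).*

In particular, $\Gamma(s)=0$ exactly when $q_s$ is a fixed point of batch VB. If $\nabla G$ and $\nabla B$ happen to be Lipschitz with constants $L_G$ and $L_B$, the lemma gives $\Gamma\ge|\nabla(G-B)|^2/(2L_G+2L_B)$.

## 3 On-line Variational Bayes Method

### 3.1 Algorithm and discounted free energy

Fix $s_{\rm in}\in\mathcal S$, and write $\theta_{\rm in}=\bar\theta(s_{\rm in})$ and $F_{\rm in}=F(s_{\rm in})$. As is customary in on-line EM, the first $m$ data $x_{1-m},\dots,x_0$ are processed at the initial parameter. After this warm start we run Sato's recursion with deterministic $\eta_t\in(0,1]$:
$$s_0=\frac1m\sum_{j\le0}\nabla\psi_{x_j}(\theta_{\rm in}),\qquad s_t=(1-\eta_t)s_{t-1}+\eta_t\nabla\psi_{x_t}(\theta_{t-1}),\qquad\theta_t=\bar\theta(s_t).\tag{3.1}$$
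For $t<0$ put $s_t=s_{\rm in}$ and $\theta_t=\theta_{\rm in}$.

Let $w_{tj}$ be the weight of datum $j$ in $s_t$, and let $f_j$ be the affine tangent to $\psi_{x_j}$ at $\theta_{j-1}$. The function $\bar f_t=\sum_jw_{tj}f_j$ has slope $s_t$. Hence
$$\hat F_t:=\bar f_t(\theta_t)-B(\theta_t)=\max_v[\bar f_t(v)-B(v)].$$
This is Sato's discounted free energy divided by $T$, and it can be computed on-line. We write $g_t=F(s_t)-\hat F_t$.

### 3.2 Finite-time convergence

Let $\Delta\ge\sup F-F_{\rm in}$. For $h\in(0,\infty]$, let $\mathcal S_h=\{s\in\mathcal S:F(s)\ge F_{\rm in}-h\}$.

For $\kappa\ge1$, call a bounded set $\mathcal V\subset\Theta$ a **$\kappa$-probe set** if it contains $\bar\theta(\mathcal S_h)$ and each $s\in\mathcal S_h$ admits a $u$ with
$$\bar\theta(s)-u\in\mathcal V,\qquad H_s(u)\ge\Gamma(s)/\kappa .$$
Let $\sigma,\Lambda>0$ satisfy
$$E_\rho\sup_{v\in\mathcal V}|\psi_x(v)-G(v)|^2\le\sigma^2,\qquad \operatorname{diam}(\mathcal V)\,E_\rho\operatorname{Lip}_{\mathcal V}(\psi_x)\le\Lambda.\tag{3.2}$$

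These conditions concern the model and make no reference to the iterates. Finite $\kappa,\sigma,\Lambda,\Delta$ exist whenever $\bar\theta(\mathcal S_h)$ has compact closure in $\Theta$ and $E_\rho\psi_x(v)^2<\infty$ on $\Theta$. If also $\Theta=\mathbb R^K$, one can take $\kappa=1$ (Appendix A).

Put $\omega_t=\sum_jw_{tj}^2$ and
$$d(\omega)=5\sigma\sqrt{K\omega\log\Big(6+\frac{6\Lambda}{\sigma\sqrt\omega}\Big)},\qquad \mathcal E=d(\omega_n)+\sum_{t=1}^n\eta_t\,d(\omega_{t-1}).$$

**Theorem 1.** *Suppose the model is regular and has a $\kappa$-probe set satisfying (3.2).*

*(a) Let $a>0$ satisfy $\mathcal E+2a<h$. With probability at least $1-2\sigma^2(m^{-1}+\sum_{t\le n}\eta_t^2)/a^2$, all of $s_0,\dots,s_n$ lie in $\mathcal S_h$, and*
$$\sum_{t=1}^n\eta_t\Gamma(s_{t-1})\le\kappa(\Delta+\mathcal E+2a),\qquad \sum_{t=1}^n\eta_t|g_{t-1}|\le\Delta+2\mathcal E+4a.$$

*(b) Let $0<\varepsilon\le\Delta\le h$. For a sufficiently large absolute constant $C$, take*
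$$m=\Big\lceil \frac{C\kappa^2\sigma^2K}{\varepsilon^2}\log\Big(2+\frac{\kappa K\Lambda}{\varepsilon}\Big)\Big\rceil,\qquad\eta_t=\frac1m,\qquad n=\Big\lceil\frac{2\kappa\Delta m}{\varepsilon}\Big\rceil .$$
*With probability at least $1-\varepsilon/(8\Delta)$, the iterates stay in $\mathcal S_h$, and*
$$\frac1n\sum_{t=0}^{n-1}\Gamma(s_t)\le\varepsilon,\qquad\frac1n\sum_{t=0}^{n-1}|g_t|\le2\varepsilon.$$

*Proof.* Put $\xi_j=\psi_{x_j}-G$, $e_t=\sum_jw_{tj}\xi_j$ and $\delta_t=\sup_{\mathcal V}|e_t|$. A convex function lies above its tangents, so
$$\bar f_t\le G+e_t\quad\text{on }\Theta.\tag{3.3}$$

*The gap.* Since $s_t\in\partial B(\theta_t)$,
$$B(\theta_t+u)-B(\theta_t)\ge s_t\cdot u=\bar f_t(\theta_t)-\bar f_t(\theta_t-u).$$
Applying (3.3) at the reflected point $\theta_t-u\in\Theta$ gives
$$H_{s_t}(u)\le g_t+e_t(\theta_t-u).\tag{3.4}$$
Consequently,
$$0\le\Gamma(s_t)\le\kappa(g_t+\delta_t)\qquad\text{whenever }s_t\in\mathcal S_h.\tag{3.5}$$

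*Ascent.* Let $U_t=\bar f_t(\theta_{t-1})-B(\theta_{t-1})$. For $t\ge1$,
$$\hat F_t\ge U_t=\hat F_{t-1}+\eta_tg_{t-1}+\eta_t\xi_t(\theta_{t-1}).\tag{3.6}$$
Define
$$Z_t=e_0(\theta_{\rm in})+\sum_{j=1}^t\eta_j\xi_j(\theta_{j-1})1\{s_{j-1}\in\mathcal S_h\},\qquad Y_t=\delta_t+\sum_{j=1}^t\eta_j\delta_{j-1}.$$
Appendix B shows that, with the probability stated in (a),
$$\max_{t\le n}Y_t\le\mathcal E+a,\qquad\max_{t\le n}|Z_t|\le a.\tag{3.7}$$
We work on this event. We have $\hat F_0\ge U_0=F_{\rm in}+Z_0$. If all iterates before time $t$ lie in $\mathcal S_h$, then (3.6) and (3.5) give
$$U_t\ge F_{\rm in}+Z_t+\sum_{j=1}^t\eta_jg_{j-1}\ge F_{\rm in}+Z_t-\sum_{j=1}^t\eta_j\delta_{j-1}.\tag{3.8}$$

*Confinement.* Suppose $t\ge0$ is the first time with $s_t\notin\mathcal S_h$. Put $y=s_t-s_{t-1}$ and $s(\tau)=s_{t-1}+\tau y$. On $[0,1]$, the function $(\bar f_t-B)(\bar\theta(s(\tau)))$ starts at $U_t$ and has derivative
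$$(1-\tau)\,y^\top\nabla^2A(s(\tau))\,y\ge0.$$
By continuity, $F(s(\tau))=F_{\rm in}-h$ for some $\tau$. At that point $\bar\theta(s(\tau))\in\mathcal V$, so (3.3) gives $U_t\le F_{\rm in}-h+\delta_t$. With (3.8), this yields $h\le Y_t-Z_t\le\mathcal E+2a$, a contradiction.

*Summation.* By (3.5), $U_n\le\hat F_n\le F_{\rm in}+\Delta+\delta_n$. The first inequality in (3.8) now gives
$$\sum_{t=1}^n\eta_t(g_{t-1}+\delta_{t-1})\le\Delta+Y_n-Z_n .$$
Part (a) follows from (3.5), (3.7) and $|g_t|\le(g_t+\delta_t)+\delta_t$.

For (b), put $\eta=1/m$. We have $\omega_t\le\eta$, the function $d$ is increasing, and $d(\eta)\le\varepsilon/(8\kappa)$ when $C$ is large. Also $2\kappa\Delta/\varepsilon\le n\eta$ and $1+n\eta\le4\kappa\Delta/\varepsilon$. Hence $\mathcal E\le\Delta/2$, and we apply (a) with $a=\Delta/5$. Since $\sigma^2\eta\le d(\eta)^2/25$, the failure probability is at most $50\sigma^2\eta(1+n\eta)/\Delta^2\le\varepsilon/(8\Delta)$. ∎

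### 3.3 Optimality of the bound

An **averaging method** keeps a list of statistics, initially $\{s_{\rm in}\}$. For each new datum $x$, it selects any $s$ in the convex hull of the list and appends $\nabla\psi_x(\bar\theta(s))$. It may output any point of the final convex hull. Its choices may depend on the data in any way.

This class contains (3.1) with arbitrary adaptive learning rates, as well as mini-batching and averaging of the statistics $s_t$. It does not contain methods that reuse data or form signed combinations.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge4$, $\sigma,\Delta\ge1600\varepsilon$ and $T\ge(K/\varepsilon)\log(\Delta/\varepsilon)$. For each statement below, there are a regular curved EFH model, a law $\rho$ and a start $s_{\rm in}$ that satisfy the hypotheses of Theorem 1 with $h=\infty$, $\kappa=1$ and $\Lambda\le C\varepsilon\sqrt K(\Delta/\varepsilon)^3$, and for which the statement holds.*

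*(a) With probability at least $9/10$, every output $s$ of an averaging method using at most $cK\Delta\sigma^2/\varepsilon^3$ data has $\Gamma(s)>\varepsilon$.*

*(b) The recursion (3.1) has $\Gamma(s_t)>\varepsilon$ as long as $\sum_{j=1}^t\eta_j\le\Delta/(50\varepsilon)$.*

The proof is in Appendix C. Part (a) matches Theorem 1(b) up to a factor $O(\log(K\Delta/\varepsilon))$. Part (b) shows that a fixed schedule with $\eta_t=O(1/t)$ can need $\exp(\Omega(\Delta/\varepsilon))$ data. This includes Sato's discount schedule with fixed constants.

## 4 On-line Model Selection

Sato's procedure compares models by their discounted free energies, and changes the structure when this quantity stops rising. The results above support both steps.

First, run $J$ candidate models on one stream with the parameters of Theorem 1(b), using common upper bounds for their constants. At each time, select the candidate with the largest $\hat F_t$. Its expected free energy falls short of the best current one by at most $\sum_{i\le J}|g_t^{(i)}|$. With probability at least $1-J\varepsilon/(8\Delta)$, the time average of this shortfall is at most $2J\varepsilon$. The comparison is between the current fits, not between global maxima.

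Second, while the iterates lie in $\mathcal S_h$, (3.5) and (3.6) give
$$\frac1\kappa\sum_{t=t_1+1}^{t_2}\eta_t\Gamma(s_{t-1})\le\hat F_{t_2}-\hat F_{t_1}+\sum_{t=t_1+1}^{t_2}\eta_t\delta_{t-1}-(Z_{t_2}-Z_{t_1}).$$
A plateau of $\hat F_t$ therefore certifies a small average gap, up to the displayed sampling errors.

## 5 Mixture of Gaussian Models

Consider $M$ Gaussian units in $\mathbb R^N$ with unknown weights, means and full covariances. The prior is a fixed proper Dirichlet and normal-Wishart distribution. Let $T\ge3$, and assume that for some $\zeta,C_0>0$,
$$\rho(|u\cdot x-c|\le\zeta)<\frac1{2M}\quad\text{for all }|u|=1,\ c\in\mathbb R,\qquad F_{\rm in}\ge-C_0\log T.\tag{5.1}$$
The first condition holds for some $\zeta$ whenever $\rho$ has a density. No separation of the units or lower bound on their weights is assumed.

**Theorem 3.** *Assume (5.1). The constants $C$ below depend only on $M,N,\zeta,C_0$, the prior and the stated bound on the data.*

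*(a) Suppose $E_\rho|x|^4<\infty$ and $0<\varepsilon\le1$. There are $m,n$ with*
$$m+n\le C\varepsilon^{-3}\log^6T\,\log(T/\varepsilon)$$
*such that (3.1) with $\eta_t=1/m$ satisfies $n^{-1}\sum_{t=0}^{n-1}\Gamma(s_t)\le\varepsilon$ with probability at least $1-\varepsilon$.*

*(b) Suppose $|x|\le R$ almost surely and $C\log^2T\le n\le T$. Take $m=\lceil\sqrt n\,\rceil$ and $\eta_t=1/m$. With probability at least $1-1/T$,*
$$\frac1n\sum_{t=0}^{n-1}D(s_t)\le\frac{C(\log T)^{c}}{\sqrt n},$$
*where $c$ is an absolute constant.*

The proof is in Appendix D. Part (b) controls the stronger criterion $D$. In both cases a fixed accuracy per datum is reached within a vanishing fraction of one epoch as $T\to\infty$. This agrees with the behaviour that Sato reported for his larger data set.

## 6 Conclusion

We have replaced the asymptotic theorem for on-line VB by a finite-time bound under regularity and a second-moment envelope condition. For $\kappa=1$, the worst-case cost of one-pass averaging is of order $K\Delta\sigma^2/\varepsilon^3$, up to a logarithm, in the range of Theorem 2. Gaussian mixtures with bounded data satisfying (5.1) admit a faster rate, with polylogarithmic dependence on $T$. It remains open whether methods that reuse data can perform fewer E-steps over the whole EFH class.

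## Appendix A

*Proof of Lemma 1.* The function $H_s$ is upper semicontinuous, and $H_s\le\Phi_{s,s^+}$ by convexity of $G$. Since $A$ is finite near $s^+$, we have $\Phi_{s,s^+}(u)\to-\infty$ as $|u|\to\infty$. A maximizer $u^*$ therefore exists, and $H_s(u^*)\ge0$ forces $v\in\Theta$.

As $G$ is differentiable at $v$, the first-order condition says that $u^*$ also maximizes $\Phi_{s,s'}$ over $\mathcal U$. Moreover,
$$H_s(u^*)-\Phi_{s,s'}(u^*)=G(\theta)-G(v)-s'\cdot(\theta-v)=E_\rho\mathrm{KL}(P_v\|P_\theta).$$
This proves (2.2).

For any $s'\in\mathcal S$, the unconstrained maximum of $\Phi_{s,s'}$ is
$$A(s')-s'\cdot\theta+B(\theta)=\mathrm{KL}(q_s\|q_{s'})/T.$$
It is attained only at $\theta+u=\bar\theta(s')$. Thus, for $\mathcal U=\mathbb R^K$, $H_s(u^*)$ is the value of the bracket in (2.1) at $Q=P_v$.

Conversely, take any $Q$ and $u$. By Donsker–Varadhan, the first term of (2.1) is at least $G(\theta)-G(\theta-u)-s(Q)\cdot u$. The second is at least $\Phi_{s,s(Q)}(u)$. Their sum is $H_s(u)$. ∎

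*Existence of probe sets.* For the unconstrained maximizer, convexity of $G$ gives $0\le H_s(u^*)\le F(s')-F(s)$. Hence $s\in\mathcal S_h$ implies $s'\in\mathcal S_h$, and $|u^*|\le\operatorname{diam}\bar\theta(\mathcal S_h)$. Concavity gives $H_s(u^*/\kappa)\ge\Gamma(s)/\kappa$.

If $\bar\theta(\mathcal S_h)$ has compact closure in $\Theta$, the points $\theta$ and $\theta-u^*/\kappa$ lie in a compact subset of $\Theta$ for large $\kappa$. When $\Theta=\mathbb R^K$, this holds for $\kappa=1$. On such a compact set, the supremum norm and the Lipschitz constant of a convex function are bounded by a multiple of its absolute values at finitely many fixed points of $\Theta$. So $\sigma$ and $\Lambda$ are finite. Finally, $\Delta$ can be taken finite because $F\le G\circ\bar\theta$.

## Appendix B

We prove (3.7). The concentration inequalities used here and in Appendix D are standard (Boucheron et al. 2013). Write $\|\cdot\|$ for the supremum norm on $\mathcal V$.

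For $0<\tau\le1$, the set $\mathcal V$ has a net of radius $\tau\operatorname{diam}\mathcal V$ with at most $(3/\tau)^K$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$E\delta_t\le2E\Big[2K\log(6/\tau)\sum_jw_{tj}^2\|\xi_j\|^2\Big]^{1/2}+2\tau\Lambda\le2\sigma\sqrt{2K\omega_t\log(6/\tau)}+2\tau\Lambda .$$
Taking $\tau=\min(1,\sigma\sqrt{\omega_t}/\Lambda)$ gives $E\delta_t\le d(\omega_t)$. Hence $EY_n\le\mathcal E$.

Since $e_t=(1-\eta_t)e_{t-1}+\eta_t\xi_t$, Jensen's inequality gives $E[\delta_t\,|\,\text{past}]\ge(1-\eta_t)\delta_{t-1}$. So $Y_t$ is a submartingale.

Replacing $\xi_j$ by zero changes $Y_n$ by at most
$$\|\xi_j\|\Big(w_{nj}+\sum_{t>\max(j,0)}\eta_tw_{t-1,j}\Big).$$
The bracket telescopes to $\eta_j$ for $j\ge1$, and to $1/m$ for $j\le0$. The Efron–Stein inequality gives $\operatorname{Var}Y_n\le\sigma^2(m^{-1}+\sum\eta_t^2)$. The martingale $Z_t$ satisfies the same bound for $EZ_n^2$. Doob's inequality, applied to $(Y_t-EY_n)_+^2$ and to $Z_t^2$, proves (3.7).

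## Appendix C

We prove Theorem 2. The notation introduced here is local to this appendix.

**The model.** Put
$$K_0=\Big\lfloor\frac{K-1}3\Big\rfloor,\qquad\beta=\frac{100\varepsilon}{K_0},\qquad J=\frac{\Delta}{100\varepsilon}-1,\qquad p=\frac1{K_0}\Big(\frac{1600\varepsilon}{\sigma}\Big)^2.$$
Then $J\ge15$, $K_0p\le1$ and $T\beta\ge200\log(8J)$.

The prior is uniform on $[0,J]^{K_0}$. The observation lies in $\{0,1,\dots,K_0,*\}$. The law $\rho$ gives mass $p$ to each of $1,\dots,K_0$ and the remaining mass to $0$. Let $y_k=1\{x=k\}/p$, so that $E_\rho y_k=1$. For $x\ne*$, set
$$P(x|\varphi)=\exp\Big(\beta\sum_k[\varphi_k+2(y_k-1)\sin\varphi_k]-C_1\Big),\qquad z_k|x,\varphi\sim\mathcal N\Big(\varphi_k,\frac1{4\beta(1+y_k)}\Big),$$
with independent $z_k$. Choose $C_1$ so that these probabilities sum to at most $1/2$. The symbol $*$ receives the rest, and given $*$ the hidden variable is standard normal.

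The natural parameter consists of the blocks $(\varphi_k,\varphi_k^2,\sin\varphi_k)$ and $\log P(*|\varphi)$, padded with zeros. It is bounded. Gaussian integration gives
$$\psi_x(v)=-C_1+\beta\sum_k\big[v_{k1}+2(y_k-1)v_{k3}+2(1+y_k)(v_{k1}^2-v_{k2})\big].\tag{C.1}$$
The model is therefore regular.

**The posteriors.** For $s\in\mathcal S$, the posterior $q_s$ is a product of densities on $[0,J]$ proportional to $e^{T\beta U}$. Up to a constant, each *profile* $U$ has the form
$$U_{y,\nu}(\varphi)=\varphi+2(y-1)\sin\varphi-2(1+y)(\varphi-\nu)^2,\qquad y\ge0.$$
Averaging statistics averages their profiles. An E-step at a posterior with block means $\mu_k$ produces the profiles $U_{y_k,\mu_k}$.

Every profile satisfies $U''\le-2$. If $\varphi^*$ is its maximizer on $[0,J]$, integration by parts gives $-T\beta E[(\varphi-\varphi^*)U']\le1$. Therefore
$$E(\varphi-\varphi^*)^2\le1/(2T\beta)\le1/64.\tag{C.2}$$

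**The constants.** Let $q_s$ and a product distribution $q'$ have block means $\mu_k,\mu_k'$ and variances $\tau_k^2,\tau_k'^2$. The point $v=2\bar\theta(s)-E_{q'}\theta$ satisfies
$$v_{k1}^2-v_{k2}=2(\mu_k'-\mu_k)^2-2\tau_k^2+\tau_k'^2.\tag{C.3}$$

For the unconstrained maximizer in Lemma 1, $q'=q_{s'}$ has profiles $U_{1,v_{k1}}$. The mode of block $k$ is the projection of $2\mu_k-\mu_k'+1/8$ onto $[0,J]$. This mode is at most $\mu_k$ if $\mu_k'-\mu_k>1/8$, and at least $\mu_k$ if $\mu_k'<\mu_k$. By (C.2), it follows that $|\mu_k'-\mu_k|\le1/8$.

Let $\mathcal C$ be the convex hull of the values $\theta(\varphi)$. By (C.3),
$$\mathcal V=\{v\in2\mathcal C-\mathcal C:\ |v_{k1}^2-v_{k2}|\le1\text{ for all }k\}$$
is a $1$-probe set for $h=\infty$.

On $\mathcal V$ we have $|v_{k3}|\le3$, so (C.1) gives $|\psi_x-G|\le8\beta\sum_k|y_k-1|$. The $L^2$ norm of this envelope is at most $16\beta\sqrt{K_0/p}=\sigma$. Also $\operatorname{diam}\mathcal V\le C\sqrt KJ^2$ and $E\operatorname{Lip}(\psi_x)\le C\varepsilon J$, which gives the stated $\Lambda$.

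Let $s_{\rm in}$ have all profiles equal to $U_{1,-1/8}=-4\varphi^2+\text{const}$. Each block then has KL divergence at most $\log(6J\sqrt{T\beta})\le T\beta/2$ from its prior. Since
$$F(s)=-C_1+\beta\sum_k(\mu_k-4\tau_k^2)-\mathrm{KL}(q_s\|P_0)/T,$$
we obtain $\sup F-F_{\rm in}\le\beta K_0(J+1)=\Delta$.

**Unfinished blocks have a large gap.** Call block $k$ unfinished if $\mu_k\le J-1/8$. Form $q'$ from $q_s$ by replacing each unfinished block with the uniform law on $[\mu_k,\mu_k+1/8]$. Use (C.1), (C.3) and $B(E_{q'}\theta)\le\mathrm{KL}(q'\|P_0)/T$ to bound $H_s(E_{q'}\theta-\bar\theta(s))$ from below. Unchanged blocks contribute zero, and each replaced block contributes at least
$$\beta\Big(\frac1{16}-\frac8{256}-\frac4{768}\Big)-\frac{\log(8J)}T>\frac\beta{50}.$$
So $\Gamma(s)>\varepsilon$ whenever at least half of the blocks are unfinished.

**Proof of (a).** Suppose the symbol $k$ has occurred $j$ times. We claim that every listed profile in block $k$ satisfies $U'(2\pi j)\le0$.

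This holds initially, and it passes to convex combinations. By concavity and (C.2), it implies that every available mean satisfies $\mu\le2\pi j+1/8$. A new symbol other than $k$ gives
$$U_{0,\mu}'(2\pi j)=-1-4(2\pi j-\mu)\le-\tfrac12 .$$
A new symbol $k$ gives, with $y=1/p$,
$$U_{y,\mu}'(2\pi(j+1))\le2y-1-24(1+y)<0.$$
By concavity, the older profiles also have nonpositive derivative at $2\pi(j+1)$. This proves the claim.

A block with $j\le J/7$ is therefore unfinished. If there are at most $K_0J/14$ nonzero symbols, at least half of the blocks are unfinished. By Markov's inequality, this has probability at least $9/10$ when the number of data is at most $J/(140p)$. That number is at least $cK\Delta\sigma^2/\varepsilon^3$.

**Proof of (b).** Use the same construction with $K_0=p=1$. The profile of $s_t$ is $U_{1,\nu_t}$, where $\nu_0\in[0,1/8]$ and $\nu_t=(1-\eta_t)\nu_{t-1}+\eta_t\mu_{t-1}$. Here $\mu_t$ is the mean at time $t$.

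By (C.2), $\mu_t\le\nu_t+1/4$. Hence $\mu_t\le3/8+\frac14\sum_{j\le t}\eta_j$. Under the stated condition this is at most $J-1/8$, so the block is unfinished. ∎

## Appendix D

We prove Theorem 3. Put $L=\log T$ and $|x|_P^2=x^\top Px$. The constants $C$ may change from line to line. We identify a natural parameter with an $M$-tuple of quadratic polynomials, so that $\psi_x(v)=\log\sum_ie^{v_i(x)}$.

### D.1 The posterior

Under the prior, the weights are Dirichlet with parameter $a_0>0$. Each precision $\Sigma$ is Wishart$(\nu_0,W_0)$ with $\nu_0>N-1$. Given $\Sigma$, the mean is $\mathcal N(c_0,(\beta_0\Sigma)^{-1})$.

Let $s_i[\cdot]$ be the moment functional of unit $i$. The posterior $q_s$ has the same form as the prior, with $(a_i,\beta_i,\nu_i)=(a_0,\beta_0,\nu_0)+Ts_i[1]\,(1,1,1)$. Its parameters $c_i,W_i$ are determined by the identity, valid for all $c$,
$$W_i^{-1}+\beta_i(c-c_i)(c-c_i)^\top=W_0^{-1}+\beta_0(c-c_0)(c-c_0)^\top+Ts_i[(x-c)(x-c)^\top].\tag{D.1}$$
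These hyperparameters are interior points of their range, and $\Theta=\mathbb R^K$. So the model is regular.

With $P_i=\nu_iW_i$, the ensemble average is
$$\theta_i(x)=k_i-\tfrac12|x-c_i|_{P_i}^2,\qquad k_i=\log a_i+\tfrac12\log\det P_i-k_*+O(1/a_i).\tag{D.2}$$
Here $k_*=O(L)$ does not depend on $s$. We used the expansion $\log a+O(1/a)$ of the digamma function.

Taking $c=c_i$ in (D.1) gives $P_i\preceq CTI$ and $|c_i-c_0|_{P_i}^2\le CT$. Taking $c=c_0$ gives $W_i^{-1}\preceq CTI$ when $|s|\le C$. Hence
$$k_i\le CL,\qquad|x-c_i|_{P_i}^2\le CT(1+|x|^2),\qquad k_i\ge-CL\ \text{ if }|s|\le C.\tag{D.3}$$
The last case covers every $s=\nabla G(v)$, and every $s\in\mathcal S$ if the data are bounded.

Fix $b=CL$ so that $b-k_i\ge L$ always, and define
$$\ell_i(x)=b+|x|^2-\theta_i(x)\ \ge\ L+|x|^2+\tfrac12|x-c_i|^2_{P_i}.$$

### D.2 Comparing two posteriors

Primes refer to a second statistic $s'$. Let $\lambda_{ij}$ be the eigenvalues of $P_i'^{-1}P_i$, and put $\chi(\lambda)=\lambda-1-\log\lambda$. The divergence $\mathrm{KL}(q_s\|q_{s'})$ is a Dirichlet term $\mathrm{KL}_0$ plus unit terms $\mathrm{KL}_i$. They satisfy
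$$\mathrm{KL}_0\ge\sum_i\big(\sqrt{a_i}-\sqrt{a_i'}\big)^2,\qquad \mathrm{KL}_i\ge\frac{\nu_i'}2\sum_j\chi(\lambda_{ij})+\frac{\beta_i'}2|c_i-c_i'|_{P_i}^2.\tag{D.4}$$

For the first bound, the Dirichlet totals agree, so $\mathrm{KL}_0$ is a sum of Bregman divergences of the log-gamma function. Its second derivative at $a$ is at least $1/a$. For the second, apply Donsker–Varadhan to the log density ratio of Wishart$(\nu_i',P_i/\nu_i')$ and Wishart$(\nu_i',W_i')$. Then add the mean term of the conditional Gaussian divergence.

Define
$$\alpha_i^2=\min\Big\{1,\ \log^2\frac{a_i}{a_i'}+\sum_j\log^2\lambda_{ij}+|c_i-c_i'|_{P_i}^2+\frac1{a_i}\Big\}.$$
Exchanging $s$ and $s'$ changes $\alpha_i$ by at most a constant factor. We have
$$\sum_i\max(a_i,a_i')\,\alpha_i^2\le C\big(1+\mathrm{KL}(q_s\|q_{s'})\big),\qquad|\theta_i-\theta_i'|\le C\alpha_i\ell_i\ \text{ if }\alpha_i<1.\tag{D.5}$$

For the first inequality, the Dirichlet bound in (D.4) suffices when $a_i/a_i'\notin[1/2,2]$. Otherwise $a_i,a_i',\beta_i',\nu_i'$ are comparable, and we use both bounds in (D.4) together with $\min(1,\log^2\lambda)\le C\chi(\lambda)$. The second inequality follows from (D.2).

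**Lemma 2.** *Let $s\in\mathcal S$ and $s'=\nabla G(v)$. There is a $u$ with $|u_i(x)|\le\alpha_i\ell_i(x)$ for all $i,x$, and*
$$\Phi_{s,s'}(u)\ge\frac{\mathrm{KL}(q_s\|q_{s'})}{CLT}.$$

*Proof.* Form $\tilde q$ from $q_{s'}$ by changing only the Wishart scale matrices. In a basis that diagonalizes both $P_i$ and $P_i'$, multiply the entries of $P_i'$ by factors $\tilde\lambda_j\in(0,1]$. The new unit has divergence $\frac{\nu_i'}2\sum_j\chi(\tilde\lambda_j)$ from that of $q_{s'}$. Its constant term is $\tilde k_i=k_i'+\frac12\sum_j\log\tilde\lambda_j$. Choose the factors as follows.

1. If $\alpha_i<1$, take $\tilde\lambda_j=1$. The new divergence is zero.
2. If $\alpha_i=1$ and $\mathrm{KL}_i\ge\nu_i'NL$, take $\tilde\lambda_j=1/T$. Since $\chi(1/T)\le L$, the new divergence is at most $\mathrm{KL}_i/2$. By (D.3), $\tilde\theta_i(x)\ge-C(L+|x|^2)$.
3. Otherwise take $\tilde\lambda_j=\min(1,2\lambda_{ij})$. By (D.4), $\chi(\lambda_{ij})\le2NL$ and $|c_i-c_i'|_{P_i}^2\le CL$. For $\lambda\le1/2$ we have $\chi(\lambda)-\chi(2\lambda)=\log2-\lambda\ge1/6$. So the new divergence is at most $(1-1/(12NL))\mathrm{KL}_i$. Also $\tilde P_i\preceq2P_i$ and $-\log\tilde\lambda_j\le1+2NL$, which give $\tilde\theta_i\ge-C\ell_i$.

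In every case $\tilde\theta_i\le b$. With (D.5), this yields $|\tilde\theta_i-\theta_i|\le C\alpha_i\ell_i$. Since $B(\tilde\theta)\le\mathrm{KL}(\tilde q\|P_0)/T$,
$$T\,\Phi_{s,s'}(\tilde\theta-\theta)\ge\mathrm{KL}(q_s\|q_{s'})-\mathrm{KL}(\tilde q\|q_{s'})\ge\frac{\mathrm{KL}(q_s\|q_{s'})}{12NL}.$$
Take $u=(\tilde\theta-\theta)/C$ and use concavity. ∎

### D.3 Proof of Theorem 3(a)

By (D.3), $F\le CL$. We may therefore take $h=\Delta=CL$. For $s\in\mathcal S_h$, we have $G(\theta)\ge F(s)\ge-CL$, and so $E_\rho\min_i\ell_i\le CL$.

By Markov's inequality, some unit $i$ satisfies $\ell_i\le CL$ on a set of $\rho$-mass at least $1/(2M)$. This set lies in a slab of half-width $(CL/\|P_i\|)^{1/2}$. Condition (5.1) then forces $\|P_i\|\le CL$. The set also contains a point $x_0$ with $|x_0|^2\le2M\,E_\rho|x|^2$. Comparing $x$ with $x_0$ gives
$$\min_i\ell_i(x)\le CL(1+|x|^2)\qquad\text{for all }x.\tag{D.6}$$

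Define
$$\mathcal U_s=\{u:|u_i|\le\ell_i\text{ for all }i\},\qquad\mathcal V=\{\bar\theta(s)-u:\ s\in\mathcal S_h,\ u\in\mathcal U_s\}.$$
Apply Lemma 1 with $\mathcal U=\mathcal U_s$, and Lemma 2 to the resulting $s'$. This gives $\max_{\mathcal U_s}H_s\ge\Gamma(s)/(CL)$, so $\kappa=CL$.

On $\mathcal V$,
$$b+|x|^2-2\min_i\ell_i(x)\le\psi_x(v)\le b+|x|^2+\log M.$$
By (D.6), $|\psi_x(v)|\le CL(1+|x|^2)$, so we can take $\sigma=CL$.

The prior has exponential moments of $\theta$ near zero. Hence $|\theta|\le C(1+TB(\theta))\le CTL$ on $\mathcal S_h$. Thus $\mathcal V$ is bounded and we can take $\Lambda=CT^2$. Theorem 1(b) completes the proof. ∎

### D.4 Proof of Theorem 3(b)

Put $\eta=1/m$. Write $X\lesssim Y$ for $X\le CL^cY$ with an absolute $c$. We use finitely many events below. Their constants can be chosen so that the total failure probability is at most $1/T$.

**Confinement.** Within the ball $|x|\le R$, every slab of half-width $\zeta/2$ lies in one of $C$ fixed slabs of half-width $\zeta$. Since $m\ge CL$, Hoeffding's inequality shows that, for all $t\le n$, the weights $w_{tj}$ give each narrow slab mass at most $3/(4M)$.

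At each time, some unit has $s_i[1]\ge1/M$. It therefore has mass at least $1/(4M)$ outside any narrow slab. By (D.1), $W_i^{-1}\succeq T\zeta^2I/(16M)$, so $P_i\preceq CI$. As $|c_i|\le C$, we get $G(\theta_t)\ge-CL$. Also $B(\theta_t)=s_t\cdot\theta_t-A(s_t)\le CL$, since $A(s_t)\ge-C$ by Jensen's inequality.

Thus $s_t\in\mathcal S_h$ for all $t\le n$, once $h=CL$ is large enough. We keep the set $\mathcal V$ of D.3, on which now $|\psi_x|\le CL$. From (3.3) and (3.6), $|\hat F_t|\le CL$. Moreover, $D(s_t)\le F(s_t^+)-F(s_t)\le CL$.

**Two variance bounds.** Let $s\in\mathcal S_h$, $u\in\mathcal U_s$ and $0\le\tau\le1/(2L)$. Let $p_i^\tau(x)$ be the posterior probability of unit $i$ at $\theta-\tau u$, and write $p_i=p_i^0$.

By (D.6), $p_i^\tau\le Cp_ie^{\tau\ell_i}$ and $p_i\le e^{CL-\ell_i}$. Splitting according to whether $\ell_i$ exceeds a large multiple of $L$ gives $p_i^\tau\ell_i^2\le CL^2p_i+1/T$. Hence
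$$E_\rho[p_i^\tau\ell_i^2]\le CL^2a_i^+/T,\tag{D.7}$$
where $a_i^+$ belongs to $s^+$.

Take $u$ from Lemma 2 with $s'=s^+$. The second derivative of $\psi_x(\theta-\tau u)$ in $\tau$, and the square of its first derivative, are both at most $\sum_ip_i^\tau u_i^2$. By (D.5) and (D.7), this sum has mean at most $CL^2(D(s)+1/T)$. Therefore
$$H_s(\tau u)\ge\frac{\tau D(s)}{CL}-C\tau^2L^2\Big(D(s)+\frac1T\Big).$$
Choose $\tau$ to be a small multiple of $L^{-3}$, and put $v=\theta-\tau u\in\mathcal V$. With $\|\cdot\|_2$ the norm of $L^2(\rho)$, we obtain the first bound:
$$H_s(\theta-v)\ge\frac{D(s)}{CL^4}-\frac1T,\qquad\|\psi(v)-\psi(\theta)\|_2^2\le D(s)+\frac1T.\tag{D.8}$$

Now let $s,s'\in\mathcal S_h$, $I=\{i:\alpha_i<1\}$ and $p_I=\sum_{i\in I}p_i$. If $p_I\ge1/2$, Jensen's inequality gives
$$\psi_x(\theta)-\psi_x(\theta')\le-\log p_I+\sum_{i\in I}\frac{p_i}{p_I}|\theta_i-\theta_i'|.$$
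If $p_I<1/2$, use $|\psi_x|\le CL$ and $\ell_i\ge L$. In either case, (D.5) gives
$$(\psi_x(\theta)-\psi_x(\theta'))_+^2\le C\sum_ip_i\alpha_i^2\ell_i^2.$$
Take expectations using (D.7) and $a_i^+\le2a_i+2(\sqrt{a_i^+}-\sqrt{a_i})^2$, then apply (D.4) and (D.5). The negative part is handled by exchanging $s$ and $s'$, which changes $\alpha_i$ only by a constant factor. We obtain the second bound:
$$\|\psi(\theta)-\psi(\theta')\|_2^2\le CL^2\Big[\frac{1+\mathrm{KL}(q_s\|q_{s'})}T+D(s)+D(s')\Big].\tag{D.9}$$

**Sampling errors.** Apply Bernstein's inequality to all pairs from a $1/T$-net of $\mathcal V$. The net has at most $T^C$ points, $\psi_x$ is $C$-Lipschitz, and $1/T\le\eta$. Thus, for all $t\le n$ and $v,v'\in\mathcal V$,
$$|e_t(v)-e_t(v')|\lesssim\sqrt\eta\,\|\psi(v)-\psi(v')\|_2+\eta.\tag{D.10}$$

Put $k=\lceil L\rceil+1$, $W=km$ and $\langle X\rangle=n^{-1}\sum_{W\le t<n}X_t$. Note that $W/n\lesssim\eta$. We claim that
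$$|\langle e_t(\theta_{t-W})\rangle|+|\langle e_{t-m}(\theta_{t-W})\rangle|\lesssim\eta,\qquad\langle g\rangle\lesssim\eta.\tag{D.11}$$

In the first two averages, the data with $j\le t-W$ have total weight at most $e^{-(k-1)}\le1/T$. Group the other terms by $j$, and insert the indicators of $s_{t-W}\in\mathcal S_h$. Since $t-W<j$ and $\sum_tw_{tj}\le1$, the groups are martingale differences bounded by $CL$. Azuma's inequality gives the first claim. For the second, sum (3.6), use $|\hat F_t|\le CL$, and apply Azuma's inequality to $Z_t$.

**Closing the estimate.** Write
$$D_t=D(s_t),\qquad N_t=\frac1T\mathrm{KL}(q_{s_t}\|q_{s_{t-m}}),\qquad r_t=\|\psi(\theta_t)-\psi(\theta_{t-W})\|_2 .$$
Use (3.4) at the point $v$ of (D.8), and replace $e_t(v)$ by $e_t(\theta_{t-W})$ through (D.10). Averaging and applying (D.11) gives
$$\langle D\rangle\lesssim\eta+\sqrt{\eta\langle r^2\rangle}+\sqrt{\eta\langle D\rangle}.\tag{D.12}$$

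Let $w=(1-\eta)^m\in[1/4,1/e]$. Bounding the last $m$ tangents by the functions they touch gives
$$\bar f_t\le w\bar f_{t-m}+(1-w)G+e_t-we_{t-m}.$$
Evaluate this at $\theta_t$, and use $\bar f_{t-m}(\theta_t)-B(\theta_t)=\hat F_{t-m}-N_t$. The result is
$$wN_t\le w(\hat F_{t-m}-\hat F_t)+(1-w)g_t+e_t(\theta_t)-we_{t-m}(\theta_t).$$
The first term telescopes, with average at most $CLm/n$. By (D.10) and (D.11),
$$\langle N\rangle\lesssim\eta+\sqrt{\eta\langle r^2\rangle}.\tag{D.13}$$

For $t\ge2W$, split the lag $W$ into $k$ lags of length $m$ and apply (D.9) to each. For smaller $t$, use $r_t\le CL$. This gives
$$\langle r^2\rangle\lesssim\langle N\rangle+\langle D\rangle+\eta.$$
With (D.12) and (D.13), the quantity $X=\langle N\rangle+\langle D\rangle$ satisfies $X\lesssim\eta+\sqrt{\eta X}$. Hence $X\lesssim\eta$.

The times $t<W$ add at most $CLW/n\lesssim\eta$ to the average of $D_t$. Since $\eta\le n^{-1/2}$, the theorem follows. ∎
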